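# Topology of Decentralized Policy Optimization with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for linear control search over stabilizing policies, and a continuous training path cannot leave the component in which it starts. For one agent with enough memory there is a single component. For a team of memoryless agents, each reading only its own sensors, there can be exponentially many. This leaves open whether giving the agents recurrent hidden states merges the components.

We determine what memory can merge, for every discrete-time linear system and any number of agents. The components that survive all memory sizes correspond exactly to homotopy classes of real curves, so only real unstable eigenvalues can separate two policies. We count these components for every two-agent system, and for any number of agents when all couplings between groups have rank at least two. If one agent has two sensors and two actuators, linearly many hidden states at that agent connect the stabilizing set of almost every system. Neither number can be lowered.

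We then turn to costs. A three-state system has infinitely many surviving components, whose best costs grow at least exponentially. In contrast, policies of period $T$ join any two stabilizing policies with a cost barrier of $O(1/T)$.

## 1 Introduction

Linear control is a standard test case for the theory of reinforcement learning [11]. Its objectives are non-convex, yet policy gradient solves the linear quadratic regulator globally [5]. Such guarantees begin with the domain. When the stabilizing policies form several components, the initialization limits what local search can reach.

Two lines of work describe this domain. For one agent with partial observations, Tang, Zheng and Li [15] proved that recurrent policies with as many hidden states as the system form at most two components. They also showed that there is only one when a smaller stabilizing policy exists, and [12] extended the two-component bound to sublevel sets. For several memoryless agents, Feng and Lavaei [6] found exponentially many components. Convergence guarantees for decentralized policies accordingly assume special information structures [8] or stop at stationary points [13]. The benefits of memory for stabilizing several systems at once were recently studied in [20]. Classical control theory decides when a decentralized stabilizing policy exists [1, 4, 18], and real unstable zeros are known to govern whether the policy can itself be stable [16, 19]. To our knowledge, the components of the set of decentralized recurrent policies have not been determined, even for two agents.

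We ask whether over-parametrizing the agents' memory repairs the disconnectedness found in [6]. Our main result is a complete invariant: two policies can be joined using extra hidden states exactly when two associated real curves are homotopic. It assumes only that some stabilizing policy exists. We derive from it exact counts in terms of the system's zeros, and we also give an explicit memory size that suffices for generic systems.

A disconnected domain is most harmful when its components differ in cost. We show that they can differ by arbitrary factors at every memory size, and that a shared clock removes the obstruction. Section 2 establishes the invariant, Section 3 counts components, and Section 4 treats costs. All proofs are in the appendix.

## 2 Topology of Stabilizing Sets

Consider $N$ agents acting on the system
$$x_{t+1}=Ax_t+\sum_i B_iu^i_t+w_t,\qquad y^i_t=C_ix_t+e^i_t .$$
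Here $x_t\in\mathbb R^n$, agent $i$ has $m_i\ge1$ actuators and $p_i\ge 1$ sensors, and the noise is i.i.d. and centered with finite variance. Agent $i$ runs a linear recurrent network with $q_i\ge0$ hidden states:
$$\begin{pmatrix}u^i_t\\ \xi^i_{t+1}\end{pmatrix}=\theta_i\begin{pmatrix}y^i_t\\ \xi^i_t\end{pmatrix},\qquad \theta_i=\begin{pmatrix}D_i&H_i\\G_i&F_i\end{pmatrix}.$$
Let $B$ and $C$ collect the $B_i$ and $C_i$. For the agents' own matrices, dropping the index denotes the block-diagonal matrix. A semicolon denotes vertical stacking. The closed-loop matrix is
$$A_\theta=\begin{pmatrix}A+BDC&BH\\GC&F\end{pmatrix}.$$
A matrix is *stable* if its spectral radius is below one. For $q=(q_1,\dots,q_N)$, let $\mathcal S_q$ be the open set of policies $\theta$ with $A_\theta$ stable. On this set, the cost $\mathcal L(\theta)$ is the long-run mean of a nonnegative quadratic form in $(x,y,u)$.

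### 2.1 Persistent components

Padding a policy with zero rows and columns adds idle hidden states and embeds $\mathcal S_q$ in $\mathcal S_{q'}$ for $q'\ge q$. Call two stabilizing policies equivalent if, after padding, they lie in one component of some $\mathcal S_{q'}$. The equivalence classes are the *persistent components*, and $\Pi$ denotes the set of them.

A training path that keeps the system stable stays in one persistent component, even if it adds idle states along the way. We assume that some decentralized stabilizing policy exists, so $\Pi\ne\emptyset$.

### 2.2 The Centralized Case

For one agent, memory always suffices.

**Proposition 2.1.** *Let $N=1$, with $(A,B)$ stabilizable and $(C,A)$ detectable. If $q>n$, then $\mathcal S_q$ is nonempty and connected.*

This is essentially due to [15]. We include a proof of the version we use.

### 2.3 The Decentralized Case

#### 2.3.1 Memory can fail to connect

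Take $A=\operatorname{diag}(2,-2)$. Agent 1 reads $x_2$ and drives $x_1$, while agent 2 reads $x_1$ and drives $x_2$. Memoryless gains stabilize exactly when $|4+D_1D_2|<1$, which gives two components. We verify below that no amount of memory joins them.

#### 2.3.2 Preliminaries

We first describe policies in a way that does not depend on their memory size. If $\theta\in\mathcal S_q$, each $(F_i,G_i)$ is stabilizable, since an uncontrollable eigenvalue of that pair is an eigenvalue of $A_\theta$. Choose $L_i$ with $\Phi_i=F_i+G_iL_i$ stable, and put $R_i=H_i+D_iL_i$. The policy then reads
$$v=y-L\xi,\qquad \xi^+=\Phi\xi+Gv,\qquad u=R\xi+Dv. \tag{1}$$
It is a stable filter driven by $v$, with readouts $L,R,D$. Define
$$\Xi_i(\lambda)=\lambda(I-\lambda\Phi_i)^{-1}G_i,\qquad V_i=\begin{pmatrix}X_i\\Y_i\end{pmatrix}=\begin{pmatrix}I+L_i\Xi_i\\D_i+R_i\Xi_i\end{pmatrix}. \tag{2}$$
We call $V=(V_1,\dots,V_N)$ a *symbol* of $\theta$. It is a coprime factorization [17] of the transfer matrices $Y_iX_i^{-1}$.

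For arbitrary matrices $V_i=(X_i;Y_i)$ of size $(p_i+m_i)\times p_i$, set
$$\Delta(\lambda,V)=\det\begin{pmatrix}I-\lambda A&-\lambda BY\\-C&X\end{pmatrix}=\det(I-\lambda A)\det\big(X-P(\lambda)Y\big), \tag{3}$$
where $P(\lambda)=\lambda C(I-\lambda A)^{-1}B$. This polynomial is linear in each column of each $V_i$.

A function $V(\lambda)$ is *normalized* if $X_i(0)=I$ for all $i$. This is an affine condition on each column, and it gives $\Delta(0,V(0))=1$. Let $\mathbb D$ be the closed unit disc, and call a real rational function *stable* if it has no pole in $\mathbb D$. We use two spaces, each with the supremum norm:

- $\mathcal V$ consists of the normalized stable rational $V$ with $\Delta(\lambda,V(\lambda))\neq0$ on $\mathbb D$.
- $\mathcal W$ consists of the normalized continuous real $V$ on $[-1,1]$ with $\Delta(\lambda,V(\lambda))>0$ there.

Write $\pi_0$ for the set of path components.

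**Proposition 2.2.** *Taking symbols induces a bijection $\Pi\to\pi_0(\mathcal V)$.*

The proof stores further filters in hidden states with zero readout and then interpolates the readouts. Freeman and Bruna [7] used this device to connect feedforward networks.

In the example above, $\Delta=(1-4\lambda^2)X_1X_2-\lambda^2Y_1Y_2$. Hence $Y_1(1/2)$ never vanishes on $\mathcal V$, and its sign separates the two memoryless components at every memory size.

#### 2.3.3 Main result

Membership in $\mathcal V$ constrains an analytic function on a disc. Membership in $\mathcal W$ constrains only a continuous curve on an interval. The two spaces nevertheless have the same components.

**Theorem 2.3.** *For every system with $\Pi\neq\emptyset$, restricting symbols to $[-1,1]$ induces a bijection $\Pi\to\pi_0(\mathcal W)$.*

In particular, every homotopy class of real curves is realized by a stabilizing policy. The statement has the form of an Oka principle [10], although the proof is elementary. As in [4], one part of the policy compensates for the rest. Compensation fails only on a set of complex codimension at least two, which a one-parameter family of curves can avoid away from the real axis.

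The criterion can also be stated without symbols.

**Corollary 2.4.** *Two stabilizing policies lie in the same persistent component if and only if, after padding, they are joined by a path of policies along which $A_\theta$ has no real eigenvalue of modulus at least one.*

Memory can therefore bypass any instability that is caused only by non-real eigenvalues.

## 3 Counting the Components

A *cut* is a nonempty proper subset $J$ of the agents. Let $B_J,C_J$ collect their matrices, and let $m_J,p_J$ count their actuators and sensors. Following the rank test of [1], put
$$s_J(z)=\operatorname{rank}\begin{pmatrix}zI-A&B_J\\C_{J^c}&0\end{pmatrix}-n .$$
Away from the eigenvalues of $A$, this is the rank of the transfer matrix from $J$ to the other agents. It equals its maximum $\bar s_J$ at all but finitely many $z$.

A *blocking point* is a real $z$ with $|z|\ge1$ and $s_J(z)=0$ for some cut. These points are closely related to the decentralized blocking zeros of [16].

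### 3.1 Two Agents

**Theorem 3.1.** *Let $N=2$. If $\bar s_1\bar s_2=0$, there is one persistent component. Otherwise, let $r$ be the number of blocking points. Then $\Pi$ is in bijection with $\mathbb Z^r$ if $\bar s_1=\bar s_2=1$, and $|\Pi|=2^r$ in all remaining cases.*

For two mutually coupled agents, memory thus joins all stabilizing policies exactly when there is no blocking point. The integer labels are winding numbers, akin to the Cauchy index in [3].

### 3.2 Many Agents

For real $|z|\ge1$, let $c(z)$ be the number of irreducible factors of the real polynomial $V\mapsto\Delta(1/z,V)$. Lemma A.3 shows that $c(z)>1$ exactly at blocking points.

**Theorem 3.2.** *Let $N\ge2$ and suppose that $\bar s_J\ge2$ for every cut. Then*
$$|\Pi|=\prod_{z\text{ blocking}}2^{\,c(z)-1}.$$
*In particular, $|\Pi|=1$ if and only if there is no blocking point.*

The rank hypothesis cannot be dropped.

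**Proposition 3.3.** *There is a stable system with three agents, each with one sensor and one actuator, that has no blocking point and infinitely many persistent components.*

### 3.3 A Sufficient Memory Size

Under a stronger condition, the stabilizing set is connected at an explicit memory size.

**Theorem 3.4.** *Let $(A,B)$ be stabilizable and $(C,A)$ detectable. Suppose that every nonempty $J\subseteq\{1,\dots,N-1\}$ satisfies*
$$s_J(z),\,s_{J^c}(z)\ge1\ \text{ for all complex }|z|\ge1,\qquad \bar s_J\ge\min(2,m_J),\qquad \bar s_{J^c}\ge\min(2,p_J).$$
*Then $\mathcal S_q$ is nonempty and connected whenever $q_N>n+q_1+\dots+q_{N-1}$. If $n,m_N,p_N\ge2$, the hypotheses hold for almost every $(A,B,C)$.*

For instance, the other agents may stay memoryless while agent $N$ uses $n+1$ hidden states.

Neither $m_N\ge2$ nor $p_N\ge2$ can be removed from the last assertion. If one fails, take $N=2$ and $m_1=p_1=1$, so that one cross transfer function is scalar. On a nonempty open set of stable systems it has a simple real zero outside $\mathbb D$, while the other cross transfer matrix is nonzero. Theorem 3.1 gives $|\Pi|\ge2$ on that set.

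## 4 Costs of Components and Paths

### 4.1 Costly Components

Consider the three-state system
$$y^1_t=u^2_{t-1}+e^1_t,\qquad y^2_t=u^1_{t-1}-2u^1_{t-2}+e^2_t, \tag{4}$$
with standard Gaussian noise and $\mathcal L=\lim_t\mathbb E(|y_t|^2+|u_t|^2)$. The zero policy has cost 2. The only blocking point is $z=2$, so the persistent components are labelled by $k\in\mathbb Z$, with the zero policy at $k=0$.

**Proposition 4.1.** *In system (4), the following hold at every memory size.*

1. *Every policy in component $k$ has $\mathcal L\ge4^{|k|}$.*
2. *Fix a stabilizing teacher $\theta^*$. Let $\mathcal L^*(\theta)$ be the long-run mean squared difference between the signals $(y,u)$ of $\theta$ and $\theta^*$ under the same noise. Outside the teacher's component, $\mathcal L^*$ is bounded below by a positive constant depending only on $\theta^*$.*

So a student initialized at zero, however large, cannot learn to imitate a teacher with $k\ne0$ along a path of stabilizing policies.

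### 4.2 Periodic Policies

A $T$-periodic policy cycles through $T$ parameter values. It is stabilizing if the product of its closed-loop matrices over a period is stable. Time variation is known to enlarge the class of stabilizable systems [2]. A dwell-time argument, as in [14], shows that it also joins components.

**Proposition 4.2.** *For any system and any $\theta^A,\theta^B\in\mathcal S_q$, there are $K_0,T_0$ with the following property. For every $T\ge T_0$, the two policies are joined by a path of stabilizing decentralized $T$-periodic policies with memory $q$, along which*
$$\mathcal L\le\max\{\mathcal L(\theta^A),\mathcal L(\theta^B)\}+K_0/T .$$

## 5 Discussion

We have characterized which components of the decentralized stabilizing set are merged by recurrent over-parametrization. All remaining obstructions lie on the real axis. They vanish generically once one agent has two sensors and two actuators, and they can be robust and costly for smaller agents.

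Our results concern continuous paths. A large discrete step may jump between components, and a connected domain may still contain poor local minima. Several questions remain.

- *Rank-one cuts.* With three or more agents and a cut of rank one, Theorem 2.3 gives a complete invariant, but we have no closed formula for $\Pi$.
- *Sublevel sets.* We do not bound the cost along the time-invariant paths of Theorem 3.4.
- *Weight sharing.* If agents share parameters, $\Delta$ is no longer linear in each column, and our proof does not apply.

## Appendix A: Proofs

We use the following standard facts.

- **(F1)** Components of open subsets of normed affine spaces are polygonally connected. An open continuous surjection with connected fibres induces a bijection on components. Coordinate projections are open.
- **(F2)** Real polynomials with no common factor have a common zero set of codimension at least two, over both $\mathbb C$ and $\mathbb R$. Removing a subset of a real algebraic set of codimension at least two leaves a connected open set connected. Semialgebraic maps do not increase dimension.
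- **(F3)** A continuous family of subspaces over an interval or a square has a continuous basis.

Also, $\Pi\neq\emptyset$ implies that $(A,B)$ is stabilizable and $(C,A)$ is detectable. That is, $[\,I-\lambda A,\ \lambda B\,]$ is onto and $(I-\lambda A;\,C)$ is injective for all $\lambda\in\mathbb D$.

### A.1 Proof of Proposition 2.1

A padded observer-based controller shows that $\mathcal S_q\ne\emptyset$. Write
$$A_\theta=\operatorname{diag}(A,0)+\operatorname{diag}(B,I)\,\theta\operatorname{diag}(C,I).$$
By Lyapunov's theorem, $\mathcal S_q$ is the projection of the open set of pairs $(Q,\theta)$ with
$$\begin{pmatrix}Q&A_\theta\\A_\theta^\top&Q^{-1}\end{pmatrix}\succ0 .$$
For fixed $Q$ this condition is convex in $\theta$. By (F1), it suffices to show that the feasible $Q$ form a connected set.

The elimination lemma [9] states that $\Psi+U\theta W+(U\theta W)^\top\succ0$ has a solution $\theta$ exactly when $\Psi$ is positive definite on both $\ker U^\top$ and $\ker W$. Let $S,T$ be the upper left $n\times n$ blocks of $Q,Q^{-1}$. By the lemma and Schur complements, $Q\succ0$ is feasible exactly when
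$$S-ASA^\top\succ0\ \text{ on }\ker B^\top,\qquad T-A^\top TA\succ0\ \text{ on }\ker C .$$
Together with $S\succeq T^{-1}\succ0$, these conditions define a convex set of pairs $(S,T)$.

The matrices $Q$ with given $(S,T)$ are obtained by choosing $Q_{22}\succ0$ and $Q_{12}=ZQ_{22}^{1/2}$ with $ZZ^\top=S-T^{-1}$. Since $q>n$, these $Z$ are exactly the matrices $[(S-T^{-1})^{1/2},\,0]\,O$ with $O\in SO(q)$. The feasible $Q$ are therefore a continuous image of a connected set. $\square$

### A.2 Proof of Proposition 2.2

Compute the determinant of
$$\begin{pmatrix}I-\lambda A&-\lambda BR&-\lambda BD\\0&I-\lambda\Phi&-\lambda G\\-C&L&I\end{pmatrix}$$
by eliminating either its third or its second block. This gives
$$\det(I-\lambda A_\theta)=\Delta(\lambda,V(\lambda))\det(I-\lambda\Phi).$$
Hence a policy of the form (1), with $\Phi$ stable, is stabilizing exactly when $V\in\mathcal V$.

*The map is well defined.* For $\lambda\in\mathbb D$, the matrix $[\,I-\lambda F_i,\,-\lambda G_i\,]$ is onto. The columns of $(\Xi_i;X_i)$ lie in its kernel, and they form a basis because $X_i-L_i\Xi_i=I$. Also $Y_i=H_i\Xi_i+D_iX_i$.

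A second choice $L_i'$ therefore gives $V_i'=V_ih_i$, where $h_i=X_i'-L_i\Xi_i'$ is stable, is invertible on $\mathbb D$, and satisfies $h_i(0)=I$. The path $V_i(\lambda)h_i(s\lambda)$, $s\in[0,1]$, joins the two symbols in $\mathcal V$. A fixed $L$ works throughout a neighbourhood of $\theta$, so the component of the symbol is locally constant on $\mathcal S_q$. Padding does not change the symbol.

*It is onto.* Every normalized stable rational $V_i$ has a realization (2) with $\Phi_i$ stable.

*It is injective.* Let $V^0,\dots,V^k$, with $k\ge1$, be the vertices of a polygonal path in $\mathcal V$ from a symbol of $\theta^A$ to a symbol of $\theta^B$. Realize each $V^j$ as in (2), using the given policies at the two ends. Give each agent $k+1$ banks of hidden states with dynamics $(\Phi^j_i,G^j_i)$, all driven by its signal $v^i$. For convex weights $c_j$, use the readouts $c_jL^j_i$ and $c_jR^j_i$ and the direct term $\sum_jc_jD^j_i$.

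The resulting symbol is $\sum_jc_jV^j$, so moving the weights along the polygon gives a path of stabilizing policies. At either end, the banks with zero readout can be scaled linearly to zero without changing the symbol. This leaves the padded $\theta^A$ and $\theta^B$, up to a permutation of hidden states. After adding an idle state and flipping its sign if necessary, that change of basis has positive determinant. It can then be deformed to the identity, and changes of basis preserve stability. $\square$

### A.3 Proof of Theorem 2.3

**Lemma A.1.** *Work either with stable rational functions on $\mathbb D$ or with continuous real functions on $[-1,1]$. Let $a(\lambda)$ be a matrix function of full row rank everywhere, with one row in the rational case. Let $\mathcal A$ be a nonempty affine set of real matrices $v^0$ with $a(0)v^0=I$. Then the set of $v$ with $v(0)\in\mathcal A$ and $av$ everywhere invertible is nonempty and path-connected.*

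*Proof.* There is $b$ with $ab=I$. In the rational case this is Bézout's identity, and in the continuous case we take $b=a^\top(aa^\top)^{-1}$. For $v^0\in\mathcal A$, the function $v^0+b(I-av^0)$ belongs to the set. Given any member $v$, put $h=av$. The path $v(\lambda)h(s\lambda)^{-1}$, $s\in[0,1]$, stays in the set and ends in its convex subset $\{av\equiv I\}$. $\square$

By Proposition 2.2, we must show that $\pi_0(\mathcal V)\to\pi_0(\mathcal W)$ is bijective.

*Step 1: reduction to one factor.* Factor $\Delta=g(\lambda)\Delta_1\cdots\Delta_k$ in $\mathbb R[\lambda,V]$, where each $\Delta_j$ is irreducible and involves $V$. Since $\Delta$ is homogeneous of degree one in each column, each column occurs in exactly one factor, and it does so linearly. Since $\mathcal V\neq\emptyset$, the polynomial $g$ has no zero in $\mathbb D$.

On the affine space $\{\lambda=0,\ X=I\}$ the product equals 1. Each factor is therefore constant there, and we scale these constants to 1. Now $\mathcal V$ and $\mathcal W$ are products over $j$ of the spaces defined by $\Delta_j\neq0$ in the columns of $\Delta_j$. It suffices to treat one factor, for which we keep the names $\mathcal V,\mathcal W$.

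*Step 2: removing one column.* Write the factor as $a(\lambda,U)\,v$, where $v$ is one of its columns and $U$ collects the $d$ entries of its other columns. By irreducibility, the entries of the row vector $a$ have no common factor. Thus $Z=\{a=0\}\subset\mathbb C^{1+d}$ has complex dimension at most $d-1$, and it is empty if $d=0$.

Let $\mathcal U$ consist of the normalized stable rational $U$ whose graphs over $\mathbb D$ avoid $Z$. Let $\mathcal U_{\mathbb R}$ consist of the normalized continuous real $U$ whose graphs over $[-1,1]$ avoid $Z$. Both sets are open. By Lemma A.1 and (F1), forgetting $v$ gives
$$\pi_0(\mathcal V)\cong\pi_0(\mathcal U),\qquad \pi_0(\mathcal W)\cong\pi_0(\mathcal U_{\mathbb R}),$$
and these bijections commute with restriction.

*Step 3: general position.* Let $U_s$, $s\in[0,1]$, be a polygonal path of stable rational functions. We claim that, for almost every $(\alpha,\beta)\in\mathbb R^{2d}$, the graphs of all the functions
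$$U_s(\lambda)+\lambda\alpha+\lambda^2\beta$$
avoid $Z$ over $\mathbb D\setminus\mathbb R$.

For non-real $\lambda$, the map $(\alpha,\beta)\mapsto\lambda\alpha+\lambda^2\beta$ is a real-linear isomorphism onto $\mathbb C^d$. A bad pair is therefore determined, semialgebraically, by $s$ and the point of $Z$ that is hit. The bad pairs thus have real dimension at most $1+2(d-1)<2d$, which proves the claim. The perturbation vanishes at $\lambda=0$, so it preserves normalization.

*Step 4: conclusion.* Given $U\in\mathcal U_{\mathbb R}$, approximate it by a normalized polynomial and apply Step 3 to the constant path, with $\alpha,\beta$ small. The result lies in $\mathcal U$, and its restriction lies in a ball around $U$ contained in $\mathcal U_{\mathbb R}$. This proves surjectivity.

Suppose that $U^0,U^1\in\mathcal U$ are joined in $\mathcal U_{\mathbb R}$. By openness, they are joined there by a polygon whose interior vertices are polynomials. Add a small perturbation from Step 3. The new path avoids $Z$ over $[-1,1]$ by compactness, and over the rest of $\mathbb D$ by Step 3. It therefore lies in $\mathcal U$. Since $\mathcal U$ is open, short segments join its ends to $U^0$ and $U^1$. This proves injectivity. $\square$

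### A.4 Proof of Corollary 2.4

A stabilizing path has the stated property. Conversely, let $\theta_s$ be a path with that property, so that $I-\lambda A_{\theta_s}$ is invertible for $\lambda\in[-1,1]$.

Each $[\,I-\lambda F_i,\,-\lambda G_i\,]$ is then onto, since a left null vector would give one for $I-\lambda A_{\theta_s}$. By (F3), its kernel has a basis $(\Xi_i;X_i)$ that is continuous in $(s,\lambda)$. At $\lambda=0$ we have $\Xi_i=0$, so $X_i$ is invertible and we may normalize it to $I$. Put $Y_i=H_i\Xi_i+D_iX_i$.

If $(x,v)$ is a null vector of the matrix in (3), then $(x,\Xi v)$ is a null vector of $I-\lambda A_{\theta_s}$. Hence $x=0$, $\Xi v=0$ and $Xv=Cx=0$, so $v=0$. We have thus built a path in $\mathcal W$.

At its ends, the basis differs from that of a symbol by invertible factors $h_i(\lambda)$ with $h_i(0)=I$. These are contracted as in A.2. Theorem 2.3 completes the proof. $\square$

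### A.5 Two lemmas on real symbols

Write $U=(V_1,\dots,V_{N-1})\in\mathbb R^d$. For $\lambda\in[-1,1]$, call $(\lambda,U)$ *completable* if $\Delta(\lambda,U,V_N)\ne0$ for some $V_N$. Let $M$ be the matrix in (3) without the block row and column of agent $N$. Put $\hat B=(B_N;0)$ and $\hat C=(C_N,0)$.

**Lemma A.2.** *The pair $(\lambda,U)$ is completable exactly when $[M,\lambda\hat B]$ is onto and $(M;\hat C)$ is injective. Let $\mathcal W'$ be the open set of normalized continuous $U$ that are completable at every $\lambda$. Then forgetting $V_N$ gives $\pi_0(\mathcal W)\cong\pi_0(\mathcal W')$.*

*Proof.* The rank conditions are necessary for the matrix in (3) to be invertible. If they hold, then
$$\Omega=\{(\hat C\chi,u):M\chi=\lambda\hat Bu\}\subset\mathbb R^{p_N+m_N}$$
has dimension $m_N$, and $\Delta=0$ exactly when $V_Nv\in\Omega$ for some $v\ne0$. So any basis of a complement of $\Omega$ completes $U$.

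Along $U\in\mathcal W'$, the space $\Omega$ varies continuously, and it equals $\{0\}\times\mathbb R^{m_N}$ at $\lambda=0$. By (F3), $\Omega=\ker a(\lambda)$ for a continuous $a$ of full row rank with $a(0)=[I,0]$. Apply Lemma A.1 and (F1). $\square$

**Lemma A.3.** *Fix a real $\lambda=1/z$ with $|z|\ge1$. Let $Z_\lambda$ be the set of non-completable $U$, and factor $\Delta(\lambda,\cdot)=f_1\cdots f_c$ into real irreducibles.*

1. *$Z_\lambda$ has codimension at least $1+\min_Js_J(z)$.*
2. *All columns of an agent occur in one factor. Each set $\{f_l>0\}$ and $\{f_l<0\}$ is nonempty and connected.*
3. *All $s_J(z)$ are nonnegative, and $c>1$ exactly when $z$ is a blocking point.*

*Proof.* (1) Suppose that $[M,\lambda\hat B]$ has a left null vector $(\eta,\kappa_1,\dots,\kappa_{N-1})\neq0$. Then
$$\eta(I-\lambda A)=\sum_i\kappa_iC_i,\qquad \eta B_N=0,\qquad(\kappa_i,-\lambda\eta B_i)V_i=0 .$$
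Let $J=\{i<N:(\kappa_i,\eta B_i)\ne0\}$, which is nonempty by stabilizability. The first equation and $\eta B_{J^c}=0$ confine $(\eta,\kappa_J)$ to a space of dimension $p_J-s_{J^c}(z)$. This vector matters only up to scale, and it imposes $p_J$ independent equations on $U$. These $U$ therefore have codimension at least $s_{J^c}(z)+1$.

Suppose instead that $(M;\hat C)$ has a null vector $(x,v_1,\dots,v_{N-1})\ne0$. Let $J=\{i:v_i\neq0\}$, which is nonempty by detectability, and put $u_i=Y_iv_i$. The equations $(I-\lambda A)x=\lambda B_Ju_J$ and $C_{J^c}x=0$ confine $(x,u_J)$ to a space of dimension $m_J-s_J(z)$. Up to scale, $(x,u_J,v_J)$ thus has $m_J-s_J(z)+p_J-1$ parameters. It imposes the $m_J+p_J$ independent equations $V_iv_i=(C_ix;u_i)$, $i\in J$. The codimension is at least $s_J(z)+1$.

(2) As in A.3, each column occurs linearly in exactly one factor. If two columns of an agent lay in different factors, setting them equal would leave every factor a nonzero polynomial. But it makes $\Delta$ vanish. Next, write $f_l=av$ for one of its columns $v$. The set $\{\pm f_l>0\}$ projects onto $\{a\ne0\}$ with open half-spaces as fibres. Apply (F1) and (F2).

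(3) In the matrix (3), take the rows of the state and of $J^c$, and the columns of the state and of $J$. The columns of this submatrix lie in a space of dimension $n+s_J(z)$ that does not depend on $V$. Constant row operations therefore produce a zero block with $p_{J^c}-s_J(z)$ rows and $n+p_J$ columns.

If $s_J(z)<0$, this forces $\Delta(\lambda,\cdot)\equiv0$, contradicting $\Pi\ne\emptyset$. If $s_J(z)=0$, the matrix is block triangular. Then $\Delta$ is a polynomial in $V_J$ times a polynomial in $V_{J^c}$, so $c>1$.

Conversely, if $c>1$, some factor does not involve $V_N$. Its zero set has codimension one and lies in $Z_\lambda$. By part (1), some $s_J(z)$ is zero. $\square$

### A.6 Proof of Theorem 3.1

By Theorem 2.3 and Lemma A.2, we must compute $\pi_0(\mathcal W')$.

*Step 1: paths of subspaces.* Define subspaces $E_\lambda\subseteq E'_\lambda$ of $\mathbb R^{p_1+m_1}$ by
$$E_\lambda=\{(C_1x,u_1):(I-\lambda A)x=\lambda B_1u_1,\ C_2x=0\},$$
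$$E'_\lambda=\{(C_1x,u_1):(I-\lambda A)x=\lambda B_1u_1+\lambda B_2u_2\text{ for some }u_2\}.$$
At $\lambda=0$, both equal $\{0\}\times\mathbb R^{m_1}$. For $\lambda=1/z$,
$$\dim E_\lambda=m_1-s_1(z),\qquad\dim E'_\lambda=m_1+s_2(z).$$
For the first formula, detectability makes $(x,u_1)\mapsto(C_1x,u_1)$ injective on the solution space. For the second, stabilizability makes the solution space $(m_1+m_2)$-dimensional, and the kernel of its projection has dimension $m_2-s_2(z)$.

For $E\subseteq E'$, let $\mathcal G(E,E')$ be the set of $p_1$-dimensional subspaces $\Lambda$ with $\Lambda\cap E=0$ and $\Lambda+E'=\mathbb R^{p_1+m_1}$. Take $\Lambda$ to be the range of $V_1$. By detectability, $(M;\hat C)$ is injective exactly when $V_1$ is injective and $\Lambda\cap E_\lambda=0$. By stabilizability, $[M,\lambda\hat B]$ is onto exactly when $\Lambda+E'_\lambda$ is the whole space.

By (F3), paths and homotopies of such subspaces lift to normalized bases. Two normalized bases of the same path are joined as in A.2. So $\pi_0(\mathcal W')$ is the set of homotopy classes of continuous paths with $\Lambda(\lambda)\in\mathcal G(E_\lambda,E'_\lambda)$ for all $\lambda$.

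*Step 2: finitely many constraints.* Outside a finite set $\{\lambda_0=0,\lambda_1,\dots,\lambda_k\}$, the spaces $E_\lambda,E'_\lambda$ have their generic dimensions and depend rationally on $\lambda$. Rational curves in a Grassmannian extend continuously, so we obtain continuous families $\bar E_\lambda\subseteq\bar E'_\lambda$ on $[-1,1]$. At the exceptional points,
$$\bar E_\lambda\subseteq E_\lambda\subseteq E'_\lambda\subseteq\bar E'_\lambda .$$
The first inclusion holds because limits of solutions are solutions and the projection is injective on them. The last holds because the solution space defining $E'_\lambda$ varies continuously.

Using (F3), choose coordinates in which $\bar E,\bar E'$ are constant. Our paths are then the paths $[-1,1]\to\mathcal G=\mathcal G(\bar E,\bar E')$ that lie in the open subset $\mathcal G_j=\mathcal G(E_{\lambda_j},E'_{\lambda_j})$ at each $\lambda_j$.

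*Step 3: homotopy types.* Suppose that $\dim E=m_1-\sigma_1$ and $\dim E'=m_1+\sigma_2$. Split the ambient space as $E\oplus K\oplus O$, with $E'=E\oplus K$. As $t\to0$, the maps $\operatorname{diag}(t,1,t^{-1})$ deformation retract $\mathcal G(E,E')$ onto
$$\{\Lambda_0\oplus O:\Lambda_0\subseteq K,\ \dim\Lambda_0=\sigma_2\}\cong\operatorname{Gr}(\sigma_2,\mathbb R^{\sigma_1+\sigma_2}).$$
To check continuity at $t=0$, choose locally a basis of $\Lambda$ consisting of vectors $(e,\kappa,0)$ with the $\kappa$ independent, and vectors $(e',\kappa',o)$ with the $o$ forming a basis of $O$. The image is spanned by the vectors $(te,\kappa,0)$ and $(t^2e',t\kappa',o)$, which remain independent at $t=0$.

Thus $\mathcal G$ and all $\mathcal G_j$ are connected, and $\mathcal G_0$ is contractible. The group $\Gamma=\pi_1(\mathcal G)$ is trivial if $\bar s_1\bar s_2=0$, is $\mathbb Z$ if $\bar s_1=\bar s_2=1$, and is $\mathbb Z/2$ otherwise. When nontrivial, it is generated by rotating one line through a half-turn in a plane.

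With compatible splittings, the inclusion $\mathcal G_j\subseteq\mathcal G$ restricts to a standard inclusion of Grassmannians. For $j\ge1$, the image $\Gamma_j$ of $\pi_1(\mathcal G_j)$ is therefore trivial if $1/\lambda_j$ is a blocking point, and is all of $\Gamma$ otherwise.

*Step 4: counting.* Fix a sheet over $\mathcal G_0$ in the universal cover of $\mathcal G$, and lift each path through that sheet at $\lambda=0$. For each $j\ge1$, record which component of the preimage of $\mathcal G_j$ contains the lift at $\lambda_j$. These components are indexed by $\Gamma/\Gamma_j$.

The record is a homotopy invariant, and every record occurs because the cover is connected. If two paths have the same record, join their lifts at each $\lambda_j$ inside the recorded component. The resulting rectangles can be filled because the cover is simply connected, so the paths are homotopic. Hence $\Pi\cong\prod_{j\ge1}\Gamma/\Gamma_j$. $\square$

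### A.7 Proof of Theorem 3.2

Again we compute $\pi_0(\mathcal W')$. Let $\mathcal F$ be the finite set of nonzero $\lambda\in[-1,1]$ at which some $s_J(1/\lambda)\le1$. At every other nonzero $\lambda$, Lemma A.3 gives $\dim Z_\lambda\le d-3$.

For $\lambda\in\mathcal F$, number the factors so that $f_c$ contains $V_N$, and put
$$O_\lambda=\{U:f_1(U)\cdots f_{c-1}(U)\ne0\}.$$
These factors involve disjoint variables, so $O_\lambda$ has $2^{c-1}$ components by Lemma A.3. The set $Z_\lambda$ is the complement of $O_\lambda$ together with the common zeros of the coefficients of $f_c$, viewed as a polynomial in $V_N$. Those zeros have dimension at most $d-2$ by (F2).

Let $\mathcal W''$ consist of the normalized continuous $U$ with $U(\lambda)\in O_\lambda$ for all $\lambda\in\mathcal F$. Evaluation on $\mathcal F$ is open, maps onto $\prod O_\lambda$, and has convex fibres. So $\mathcal W''$ has the number of components claimed in the theorem.

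The open subset $\mathcal W'\subseteq\mathcal W''$ is obtained by requiring the graph to avoid, over $\lambda\ne0$, a semialgebraic set $Z'$ of dimension at most $d-2$. Let $U_s$ be a polygonal path with polynomial vertices. The graph of $U_s+\lambda\alpha$ meets $Z'$ only if
$$\alpha=(\zeta-U_s(\lambda))/\lambda\quad\text{for some }(\lambda,\zeta)\in Z'\text{ and }s\in[0,1].$$
Such $\alpha$ form a set of dimension at most $d-1$. Polynomial approximation followed by a small generic perturbation, as in Step 4 of A.3, gives $\pi_0(\mathcal W')\cong\pi_0(\mathcal W'')$. $\square$

### A.8 Proof of Proposition 3.3

Take a realization with $A$ nilpotent of the transfer matrix with $P_{ii}=0$, $P_{12}=2\lambda^2$, and all other entries equal to $\lambda$. It has no blocking point.

For $V\in\mathcal W$, put $X_i'=X_i+\lambda Y_i$. The vector $(X_i',Y_i)$ never vanishes. Let $\varphi_i$ be its argument at $\lambda=1/2$, continued from an argument in $(-\pi/2,\pi/2)$ at $\lambda=0$. At $\lambda=1/2$ we have $P=\frac12(\mathbf 1\mathbf 1^\top-I)$, so
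$$\Delta=X_1'X_2'X_3'-\tfrac12\sum_iY_i\prod_{j\ne i}X_j' .$$
Hence at most one $X_i'$ vanishes there. When none vanishes, $\sum_i\tan\varphi_i\ne2$, and we define
$$\nu(V)=\sum_i\operatorname{round}(\varphi_i/\pi)+\mathbf 1\Big\{\sum_i\tan\varphi_i>2\Big\}.$$
When one $\varphi_i$ increases through $\pi/2$ modulo $\pi$, the first term rises by one and the indicator falls by one. So $\nu$ extends to a locally constant function on $\mathcal W$.

It remains to show that $\nu$ is unbounded. At $\lambda=1/4$, take $V_i=(1;4k_i)$ for $i=1,2$. Then $\Delta=aV_3$, where
$$a=\Big(1-\tfrac12k_1k_2,\ -\tfrac14\big(k_1+k_2+\tfrac32k_1k_2\big)\Big).$$
This map has a nondegenerate zero at $(k_1,k_2)=(-1,-2)$. Move $(k_1,k_2)$ around a small circle about that point and set $V_3=a^\top$. We obtain a loop in $\{\Delta(1/4,\cdot)>0\}$ along which $V_3$ winds once around the origin, while $V_1$ and $V_2$ do not wind.

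That set is connected by Lemma A.3, so the loop can be based at $V(1/4)$ for a given $V\in\mathcal W$. By compactness, any number of copies can be inserted into $V$ over a short interval around $1/4$ while keeping $\Delta>0$. Each copy shifts $\nu$ by the same amount, $2$ or $-2$. Theorem 2.3 now gives infinitely many persistent components. $\square$

### A.9 Proof of Theorem 3.4

Closing the loops of $\vartheta=(\theta_1,\dots,\theta_{N-1})$ leaves agent $N$ a system with $n+\sum_{i<N}q_i$ states. Let $\mathcal T$ be the set of $\vartheta$ for which this system is stabilizable and detectable. By Proposition 2.1 and (F1), it suffices to show that $\mathcal T$ is nonempty and connected.

Let $\mathcal T_0\supseteq\mathcal T$ be the open set where every $(F_i,G_i)$ is stabilizable and every $(H_i,F_i)$ is detectable. Scaling the $F_i$ down to zero stays in $\mathcal T_0$ and ends in a linear subspace contained in it. So $\mathcal T_0$ is connected. By (F2), it is enough to place $\mathcal T_0\setminus\mathcal T$ in an algebraic set of codimension at least two.

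Suppose that stabilizability fails at $\vartheta\in\mathcal T_0$. Then there are $|z|\ge1$ and a nonzero complex row vector $(\eta,\zeta_1,\dots,\zeta_{N-1})$ such that, for suitable $\kappa_i$,
$$\eta B_N=0,\qquad\eta(zI-A)=\sum_i\kappa_iC_i,\qquad(\eta B_i,\zeta_i)\,\theta_i=(\kappa_i,z\zeta_i).$$
Let $J=\{i<N:(\eta B_i,\zeta_i)\ne0\}$. It is nonempty because $(A,B)$ is stabilizable, and $\kappa_i=0$ outside $J$. The vector $(\eta,\kappa_J)$ lies in a space of dimension $p_J-s_{J^c}(z)$.

If $p_J=1$, this space is zero. Then $J=\{j\}$, with $\zeta_j\neq0$, $\zeta_jG_j=0$ and $\zeta_jF_j=z\zeta_j$. This contradicts $\vartheta\in\mathcal T_0$. So $p_J\ge2$, and therefore $\bar s_{J^c}\ge2$.

Now count dimensions over $\mathbb C$, with $q_J=\sum_{i\in J}q_i$. For fixed $z$, the vector $(\eta,\kappa_J,\zeta_J)$ has $p_J+q_J-s_{J^c}(z)-1$ parameters up to scale. It imposes $p_J+q_J$ independent affine equations on $\vartheta$, so the codimension is at least $s_{J^c}(z)+1$.

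Letting $z$ range over the points of generic rank leaves codimension at least $\bar s_{J^c}\ge2$. Each of the finitely many other points with $|z|\ge1$ gives codimension at least two, because $s_{J^c}(z)\ge1$. The real points of the resulting Zariski closures have real codimension at least two. Transposing the system gives the same conclusion for detectability.

Finally, let $n,m_N,p_N\ge2$. Almost every system is controllable and observable, and satisfies
$$\bar s_{J^c}\ge\operatorname{rank}C_JB_N\ge\min(2,p_J).$$
Fix a nonzero row $\gamma$ of $C_J$. If $s_{J^c}(z)\le0$, there are $\eta\ne0$ and a scalar $\kappa$ with $\eta(zI-A)=\kappa\gamma$ and $\eta B_N=0$. These are at least $n+2$ independent affine equations on $(A,B_N)$, while $(z,[\eta:\kappa])$ has $n+1$ parameters. So this happens only within a proper algebraic subset. The conditions on $s_J$ follow by transposition. $\square$

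### A.10 Proof of Proposition 4.1

Here $\Delta=X_1X_2-\lambda^2(1-2\lambda)Y_1Y_2$. In the notation of A.6, $\mathcal G$ is the real projective line, and the constraint at both $0$ and $1/2$ is $X_1\ne0$. The label $k$ is the integer nearest to $\varphi/\pi$, where $\varphi$ is the argument of $(X_1,Y_1)$ at $1/2$, continued from $(-\pi/2,\pi/2)$ at $0$.

The closed loop satisfies $(X-PY)v=e$, so the transfer matrix from $e$ to $(y^1,u^1)$ is
$$\Psi=V_1\,(X_2,\ \lambda Y_2)/\Delta .$$

(1) The function $X_1$ has at least $|k|$ distinct zeros in $(0,1/2)$. So does $\Psi_{11}=X_1X_2/\Delta$, and $\Psi_{11}(0)=1$. Dividing by the Blaschke product of these zeros preserves the $H^2$ norm and raises the modulus at $0$ to at least $2^{|k|}$. Hence $\mathcal L\ge\|\Psi_{11}\|_{H^2}^2\ge4^{|k|}$.

(2) For $\lambda\in[0,1/2]$, the matrix $\Psi(\lambda)$ has rank one, and its range is the line spanned by $V_1(\lambda)$. Let $\Psi^*$ be the teacher's matrix. By Cauchy–Schwarz,
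$$\|\Psi(\lambda)-\Psi^*(\lambda)\|_F^2\le\tfrac43\|\Psi-\Psi^*\|_{H^2}^2\le\tfrac43\mathcal L^*(\theta).$$
If $\mathcal L^*(\theta)$ is below a constant depending only on $\theta^*$, the two paths of lines are uniformly close enough to have the same label. $\square$

### A.11 Proof of Proposition 4.2

Change the $T$ time slots from $\theta^A$ to $\theta^B$ one at a time, each along a line segment. At every point of this path, a period consists of $j$ slots of $\theta^B$, one interpolated slot, and $T-j-1$ slots of $\theta^A$.

Choose $K\ge1$ and $0<\rho<1$ such that $\|A_{\theta^A}^k\|,\|A_{\theta^B}^k\|\le K\rho^k$ for all $k$, and $\|A_\theta\|\le K\rho$ on the segment. Any $k\le T$ consecutive steps contain at most four runs, so their product has norm at most $K^4\rho^k$. Choose $T_0$ with $K^4\rho^{T_0}\le1/2$. For $T\ge T_0$ the whole path is stabilizing, and a product of $lT+k$ steps with $k<T$ has norm at most $2^{-l}K^4\rho^k$. The periodic steady-state covariances $\Sigma_t$ of $(x,\xi)$ are therefore bounded, uniformly in $T$ and along the path.

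Let $\Sigma^A$ be the stationary covariance of $\theta^A$. After $k$ steps of a run of $\theta^A$,
$$\Sigma_t-\Sigma^A=A_{\theta^A}^k(\Sigma_{t-k}-\Sigma^A)(A_{\theta^A}^k)^\top=O(\rho^{2k}),$$
and likewise for $\theta^B$. The expected cost of a step is affine in $\Sigma_t$, with bounded coefficients. Summing over a period gives
$$T\mathcal L=j\,\mathcal L(\theta^B)+(T-j-1)\,\mathcal L(\theta^A)+O(1),$$
which proves the bound. $\square$
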